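# The Information Capacity of Local Learning with Finite-State Synapses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** How many bits can a neuron store if each synapse learns only from its own pre- and postsynaptic activity? We treat hetero-association of independent random patterns with one-step retrieval and a fixed number $s$ of states per synapse. Every local learning rule is admitted, and a neuron may compute any function of its input and its own synapses.

For nonsparse content patterns the high-fidelity capacity is zero. For sparse address and content patterns with activities $p$ and $q$, $m$ inputs, and $mp\gg\ln(1/q)$, we determine the capacity exactly, as the value of a quantization problem for a single synapse. It depends on the activities only through $\theta=\lim \ln(1/q)/\ln(mp/q)$, and it is proportional to the fraction of the address present in the cue.

In this range, with complete cues, synapses confined to two states throughout learning have capacity exactly $\theta\ln2$ bits. With $s$ such states the capacity lies between $\theta(\log_2s-1.45)$ and $\theta\log_2s$. If only the final state is restricted, three states and a neuron with several threshold branches exceed the classical 0.72 bits/synapse for every $\theta$.

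## 1.1 Introduction and Overview

A synapse has direct access to two signals, the activities of the cells it connects. Associative memory models have respected this constraint from the beginning [2, 3, 4], and their theory has largely been an attempt to find out what it costs.

Palm and Sommer [1] compared additive local rules, and clipped versions of them, under threshold retrieval. For distributed storage with vanishing errors they reached three conclusions:

- The content patterns must be sparse.
- Binary storage yields 0.69 and incremental storage 0.72 bits/synapse.
- If the cue contains only a fraction $p'$ of a sparse address, these values are multiplied by $p'$.

These conclusions concern particular models. A synapse could respond to the order of events, change its rule over time, or differ from its neighbours. A neuron could do more than threshold a sum. The distinction drawn in [1] between the capacity of the storage process and that of the retrieval process suggests two ways of removing such assumptions. Gardner's approach [5] keeps threshold retrieval and admits arbitrary storage. We take the other way: storage remains local, and the response of each neuron is arbitrary.

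For finite-state synapses the first conclusion turns out to hold for all local learning (Theorem 1). For sparse patterns with $mp\gg\ln(1/q)$ the third holds as well, and the second is replaced by the formula

$$A_s=p'\,\Gamma_s(\theta)/\ln2\quad\text{bits/synapse}$$

(Theorem 2), where $\Gamma_s$ is the single-synapse optimum (1.8). If $p=q=m^{-\theta}$ with $0<\theta<1$, the parameter $\theta$ is just the sparseness exponent. For synapses that are binary throughout learning, the capacity in this range is $p'\theta\ln2$ (Theorem 3).

The reason for the factor $\theta$ is the following. A synapse can hold light traces of all patterns, but heavy traces of only $O(1/p)$ of them. To use heavy traces, the neuron must also discover where they are, and this consumes part of the information they carry.

Section 1.2 defines the models. Section 1.3 reduces the retrieval process to a question about one synapse, which Sect. 1.4 answers. The theorems are stated and proved in Sect. 1.5 and compared with the literature in Sect. 1.6. Two estimates are deferred to the appendices.

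## 1.2 Local Associative Memory Models

Each output neuron uses only its own column of the synaptic matrix, so it suffices to consider one neuron with $m$ synapses.

### 1.2.1 Patterns and Cues

There are $M$ pairs $(x^k,y^k)\in\{0,1\}^m\times\{0,1\}$. All digits are independent, with $\mathrm{Prob}[x_i^k=1]=p\le\frac12$ and $\mathrm{Prob}[y^k=1]=q\le\frac12$. The *cue* $\hat x^k$ retains each one of $x^k$ independently with a fixed probability $p'\in(0,1]$ and is zero elsewhere.

We write $y=(y^1,\dots,y^M)$. A variable $\omega$, independent of patterns and cues, contains all random choices made by the memory.

### 1.2.2 Storage Process

Fix $s\ge2$. A storage procedure is *local* if the final state of synapse $i$ is

$$w_i=f_i(x_i^1,\dots,x_i^M;\,y,\omega)\in\{0,\dots,s-1\}.$$

The functions $f_i$ are arbitrary.

The procedure is *one-pass* if the synapse has only $s$ states during learning as well. It then starts in a fixed state and is updated by

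$$w_i^k=T_{ik}(w_i^{k-1},x_i^k;\,y,\omega),\qquad w_i=w_i^M,$$

with arbitrary maps $T_{ik}$. The binary Hebb rule [2] and stochastic finite-state synapses [8, 9] are one-pass. Accumulating a sum and clipping it afterwards is local, but in general not one-pass.

### 1.2.3 Retrieval Process

An index $k$ is drawn uniformly, and the neuron outputs

$$\tilde y=\Phi(\hat x^k,w_1,\dots,w_m;\,y,\omega)\in\{0,1\}.$$

The function $\Phi$ is arbitrary, but it is not told $k$. Allowing it to depend on $y$ and $\omega$ only strengthens our upper bounds. Our constructions use neither in retrieval.

The error probabilities are $e_1=\mathrm{Prob}[\tilde y=0\mid y^k=1]$ and $e_0=\mathrm{Prob}[\tilde y=1\mid y^k=0]$.

### 1.2.4 Asymptotic Capacities

Let $m\to\infty$, with $p$ and $q$ given functions of $m$. We use the *hi-fi requirement* of [1], namely $e_1\to0$ and $e_0/q\to0$. Under it the retrieved information per pair is asymptotically the binary entropy $i(q)$, in bits.

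The *capacity of local learning* $A_s$ is the supremum of $\limsup M\,i(q)/m$ over all sequences of local memories that satisfy this requirement. Restriction to one-pass procedures defines $A_s^{\rm one}$.

Put $\ell=\ln(1/q)$, $\Lambda=\ln(mp)$ and $\theta_m=\ell/(\ell+\Lambda)$. By the *sparse limit* we mean

$$p\to0,\quad q\to0,\quad mp\ge1,\quad \ell=o(m),\quad\theta_m\to\theta\in[0,1].\tag{1.1}$$

Here $i(q)\sim q\ell/\ln2$. Our constructions need in addition

$$mp/\ell\to\infty.\tag{1.2}$$

## 1.3 Analysis of the Retrieval Process

Mutual information $I$ and relative entropy $D$ are measured in nats. We use the standard inequalities

$$\sum(\sqrt P-\sqrt Q)^2\le D(P\|Q)\le\sum(P-Q)^2/Q.$$

### 1.3.1 Retrieval as a Test between Product Measures

Fix $y$ and $\omega$. Let $P_k$ be the law of $(w_i,\hat x_i^k)_{i\le m}$, and let $P_0$ be the corresponding law for a cue independent of the synapses. By locality, all these laws are products over $i$. The neuron fires on some set $B$, so it responds to cue $k$ with probability $P_k(B)$.

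Revealing which digits were exposed to deletion can only add information. Hence $I(w_i;\hat x_i^k)\le p'I(w_i;x_i^k)$. Since the $x_i^k$ are independent, $\sum_kI(w_i;x_i^k)\le\ln s$. Therefore

$$\sum_kD(P_k\|P_0)=\sum_{i,k}I(w_i;\hat x_i^k)\le m\ln s.\tag{1.3}$$

### 1.3.2 Light and Heavy Traces

Consider one synapse and drop its index. Its state is a function $f(x^1,\dots,x^M)$ with law $\pi$. We omit states of probability zero. Put

$$\chi_k=\frac{x^k-p}{\sqrt{p(1-p)}},\qquad u_k(w)=\mathrm{Prob}[f=w\mid x^k=1]-\mathrm{Prob}[f=w\mid x^k=0],$$

$$v_k(w)=E[\chi_k\mid f=w]=\sqrt{p(1-p)}\;u_k(w)/\pi(w).$$

The $\chi_k$ are orthonormal. Bessel's inequality, applied to the indicator of $\{f=w\}$, gives

$$p(1-p)\sum_ku_k(w)^2\le\pi(w),\qquad\sum_kv_k(w)^2\le1/\pi(w).\tag{1.4}$$

Fix a small $\delta>0$. Pattern $k$ is *heavy* at this synapse if $\max_w|u_k(w)|>\delta$, and *light* otherwise. By (1.4), at most

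$$h=2/(p\delta^2)$$

patterns are heavy. Let $I^L(f)$ and $I^H(f)$ be the sums of $I(f;x^k)$ over the light and the heavy patterns, respectively.

### 1.3.3 The Cost of Heavy Traces

We need Finner's inequality [13]. Let $g_k\ge0$ be functions of independent variables, and suppose each variable enters at most $h$ of them, where $h\ge1$. Then $E\prod_k g_k^{1/h}\le\prod_k(Eg_k)^{1/h}$.

**Proposition 1** *In the sparse limit (1.1), every hi-fi sequence of local memories satisfies, for each $\delta\in(0,1)$,*

$$\limsup\frac{Mq\ell}{m}\le p'\limsup\,\sup_f\,\{I^L(f)+\theta I^H(f)\}.$$

*Here $f$ ranges over the functions $f_i(\cdot\,;y,\omega)$ of the memory.*

*Proof.* We may pass to a subsequence that realizes the left side and on which $Mq\ell/m$ is bounded away from zero. Then $Mq\to\infty$.

Call $k$ positive if $y^k=1$ and negative otherwise. By Markov's inequality and the law of large numbers we can fix $(y,\omega)$ such that:

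- there are $K\sim Mq$ positive patterns;
- the average of $P_k(B)$ over the positive patterns tends to 1;
- its average over the negative patterns is $o(q)$.

a) *Unrelated cues are rarely accepted.* Put $\alpha=P_0(B)$. From $(\sqrt\alpha-\sqrt{P_k(B)})^2\le D(P_k\|P_0)$ we get $\alpha\le2P_k(B)+2D(P_k\|P_0)$. Averaging over the negative patterns and using (1.3) gives

$$\alpha=o(q)+O(m/M)=O(q\ell).$$

b) *Heavy traces average out.* Factor $dP_k/dP_0=R_k^LR_k^H$ according to whether $k$ is light or heavy at a synapse. Both factors have mean 1 under $P_0$. From now on $k$ runs over the positive patterns. Let

$$S=\frac1h\sum_k\min\{R_k^H/(mp),\,1\}.$$

Each pair $(w_i,\hat x_i)$ enters at most $h$ terms. Finner's inequality and $e^z\le1+2z$ on $[0,1]$ give $\ln E_0e^S\le2K/(hmp)$. By Jensen's inequality,

$$E_0[S\mid B]\le\ln(1/\alpha)+\ln E_0e^S.$$

Since $hmp/K=O(\ell)$, it follows that

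$$\frac1K\sum_kE_0\big[1_B\min\{R_k^H,mp\}\big]\le\alpha\Big(\frac{hmp}{K}\ln\frac1\alpha+2\Big)=O(q\ell^3).\tag{1.5}$$

c) *Accepted cues need strong evidence.* Fix $\varepsilon\in(0,1)$ and consider the event

$$C_k=\{\ln^+R_k^L+\theta_m\ln^+R_k^H\le(1-\varepsilon)\ell\}.$$

On $C_k$ we have $R_k^L\le q^{\varepsilon-1}$. Since $\theta_m\le1$, we also have $R_k^LR_k^H\le e^{(1-\varepsilon)(\ell+\Lambda)}\le q^{\varepsilon-1}mp$. Together these give

$$dP_k/dP_0\le q^{\varepsilon-1}\min\{R_k^H,mp\}\quad\text{on }C_k.$$

By (1.5), the average of $P_k(B\cap C_k)$ is $O(q^\varepsilon\ell^3)\to0$. Hence the average of $P_k(C_k)$ tends to zero, and

$$\sum_kE_k[\ln^+R_k^L+\theta_m\ln^+R_k^H]\ge(1-\varepsilon-o(1))K\ell.\tag{1.6}$$

For any likelihood ratio $R=dP/dQ$ we have $E_P\ln^+R\le D(P\|Q)+1$, because $-R\ln R\le1$. So the left side of (1.6) is at most

$$2K+p'\sum_i\{I^L(f_i)+\theta_mI^H(f_i)\}.$$

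Use $\ell\to\infty$ and $I^H\le\ln s$, divide by $m$, and let $\varepsilon\to0$. ∎

## 1.4 Information Theory of a Single Synapse

### 1.4.1 A Quantization Problem

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. Let $N=(N_1,\dots,N_n)$ consist of Poisson variables with means $\lambda_j>0$. All these variables are independent.

A *quantizer* is a function $F(Z,N)$ with at most $s$ values which, for each $N$, is almost everywhere continuous in $Z$. Write $\pi$ for its law, and $\pi_j$ for its law when $N_j$ is increased by one. Define

$$\mathcal G(F)=\tfrac12E\,\big|E[Z\mid F]\big|^2,\qquad\mathcal J(F)=\sum_j\lambda_jD(\pi_j\|\pi),\tag{1.7}$$

$$\Gamma_s(\theta)=\sup\,\{\mathcal G(F)+\theta\mathcal J(F)\}.\tag{1.8}$$

The supremum is over all $d,n\ge0$, all $\lambda_j$ and all quantizers.

For vectors $v(w)$ and numbers $r_j(w)\ge0$, introduce the log-likelihood ratios

$$U_w=\langle v(w),Z\rangle-\tfrac12|v(w)|^2,\qquad W_w=\sum_j\big[N_j\ln r_j(w)-\lambda_j(r_j(w)-1)\big],$$

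with the convention $0\cdot(-\infty)=0$. Then

$$EU_F\le\mathcal G(F),\qquad EW_F\le\mathcal J(F),\tag{1.9}$$

with equality for $v(w)=E[Z\mid F=w]$ and $r_j=\pi_j/\pi$. The first statement follows by completing the square. The second follows from the Poisson identity $E[N_j;F=w]=\lambda_j\pi_j(w)$ and from $\ln z\le z-1$.

Since $Ee^{U_w+W_w}=1$ for every $w$, Jensen's inequality gives $E(U_F+W_F)\le\ln s$. Hence $\Gamma_s(\theta)\le\ln s$.

### 1.4.2 Arbitrary Local Rules

We write $o_\delta$ for quantities that tend to zero with $\delta$, uniformly in $M$, $p$, $\theta$ and $f$.

**Proposition 2** *Every function $f$ with at most $s$ values satisfies*

$$I^L(f)+\theta I^H(f)\le\Gamma_s(\theta)+sp+o_\delta.$$

*Proof.* a) *Light patterns.* Put $\eta=\delta^{1/4}$. Call a state rare if $\pi(w)<\eta$. For rare states let $v(w)=0$. For the others let $v(w)=(v_k(w))_{k\ \rm light}$.

Given $f=w$, the digit $x^k$ has density $1+v_k(w)\chi_k$ with respect to its unconditional law. The relative entropies of these marginals sum to at most that of the joint conditional law, which is $\ln(1/\pi(w))$. So the rare states contribute at most $s\eta\ln(1/\eta)$ to $I^L$.

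For the other states and light $k$ we have $|v_k(w)\chi_k|\le\delta/\eta$. The inequality $(1+z)\ln(1+z)\le z+\frac12z^2(1+|z|)$ for $|z|\le1$, together with (1.4), now gives

$$I^L(f)\le\tfrac12\sum_w\pi(w)|v(w)|^2+o_\delta.\tag{1.10}$$

The main term equals $EU_f^\chi$, where $U^\chi_w$ is $U_w$ with the light $\chi_k$ in place of $Z$.

b) *Heavy patterns.* Let $\pi_k^x$ be the law of $f$ given $x^k=x$. Then

$$I(f;x^k)=pD(\pi_k^1\|\pi)+(1-p)D(\pi_k^0\|\pi).$$

The last term is at most $p\sum_w\pi(w)v_k(w)^2$. By (1.4), for any set $T$ of patterns,

$$\sum_{k\in T}I(f;x^k)\le\sum_{k\in T}pD(\pi_k^1\|\pi)+sp.\tag{1.11}$$

Represent each heavy digit as $x^k=1\{N_k\ge1\}$, with $N_k$ Poisson of mean $-\ln(1-p)\ge p$. Form $W_w$ with $r_k=\pi_k^1/\pi$. The Poisson identity and (1.11) give $I^H(f)\le EW_f+sp$. Thus

$$I^L+\theta I^H\le E\max_w(U_w^\chi+\theta W_w)+sp+o_\delta.$$

c) *Gaussian replacement.* Condition on $N$, which is independent of the light digits. Replace the maximum by $\beta^{-1}\ln\sum_we^{\beta(\cdot)}$. This changes it by at most $(\ln s)/\beta$.

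Let $c_k$ be the largest $|v_k(w)|$ over the states that are not rare. The third derivative of the smoothed maximum with respect to $\chi_k$ is $O(\beta^2c_k^3)$. Moreover, $c_k$ and $c_k|\chi_k|$ are at most $\delta/\eta$, and $\sum_k c_k^2\le s/\eta$.

Replace the light $\chi_k$ by standard Gaussians one at a time. The first two moments agree, so Taylor's formula bounds the total change of the expectation by $O(\beta^2\delta/\eta^2)$. With $\beta=\delta^{-1/6}$ both errors are $o_\delta$.

Finally, let $F$ be the smallest $w$ that maximizes $U_w+\theta W_w$. This is a quantizer. By (1.9),

$$E\max_w(U_w+\theta W_w)\le\mathcal G(F)+\theta\mathcal J(F)\le\Gamma_s(\theta).\qquad∎$$

### 1.4.3 One-Pass Rules

A one-pass synapse cannot accumulate light traces. If it has two states, its total information obeys a sharp bound. These two facts are proved in Appendices 1 and 2.

**Proposition 3** *For one-pass functions with $s$ states, $I^L(f)=o_\delta$.*

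**Proposition 4** *For one-pass functions with two states, $\sum_kI(f;x^k)\le(\ln2)^2+o(1)$ as $p\to0$, uniformly in $M$ and $f$.*

## 1.5 Model Performance

### 1.5.1 Nonsparse Content Patterns

**Theorem 1** *Consider any local memory with $s$ states per synapse, for any $p$ and $p'$. Conditionally on a content sequence with $M_1\ge1$ ones and $M_0\ge1$ zeros,*

$$e_0+e_1\ge\tfrac12\,s^{-3m/\min(M_0,M_1)}.$$

*In particular, $A_s=0$ if $q$ stays away from zero.*

*Proof.* Fix $\omega$, and take patterns $k,l$ with $y^k=1$ and $y^l=0$. Let $\rho_i=\sum\sqrt{P_{k,i}P_{l,i}}$ be the affinity of the $i$-th factors of $P_k$ and $P_l$. The triangle inequality for the Hellinger distance, applied through $P_{0,i}$, gives

$$1-\rho_i\le I(w_i;\hat x_i^k)+I(w_i;\hat x_i^l).$$

The pairs $(w_i,\hat x_i^k)$ and $(w_i,\hat x_i^l)$ coincide with probability at least $\frac12$. Hence $\rho_i\ge\frac12$, and concavity of the logarithm gives $\rho_i\ge4^{-(1-\rho_i)}$. By the Cauchy–Schwarz inequality,

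$$1-P_k(B)+P_l(B)\ge\sum\min(P_k,P_l)\ge\tfrac12\prod_i\rho_i^2\ge\tfrac12\,16^{-D(P_k\|P_0)-D(P_l\|P_0)}.$$

Average over $k$ and $l$. Jensen's inequality, (1.3) and $\ln16<3$ yield the bound.

If $q$ and $M/m$ stay away from zero along a subsequence, then $\min(M_0,M_1)\ge qM/2$ with probability tending to one. The errors therefore cannot vanish. ∎

### 1.5.2 Sparse Content Patterns

**Theorem 2** *In the sparse limit (1.1), $A_s\le p'\Gamma_s(\theta)/\ln2$. If (1.2) holds as well, then*

$$A_s=\frac{p'\,\Gamma_s(\theta)}{\ln2}.$$

*This value is approached by neurons that fire when at least one of several linear threshold branches fires.*

*Proof.* The upper bound follows from Propositions 1 and 2 on letting $\delta\to0$.

For the lower bound, fix a small $\varepsilon>0$ and a quantizer $F$ with $\mathcal G+\theta\mathcal J>0$. Put

$$v_c(w)=E[Z_c\mid F=w],\qquad g_c=\tfrac12Ev_c(F)^2,\qquad\kappa_j=D(\pi_j\|\pi),$$

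with $v_c(w)=0$ if $\pi(w)=0$. Thus $\mathcal G=\sum_c g_c$ and $\mathcal J=\sum_j\lambda_j\kappa_j$.

*Storage.* Only patterns with $y^k=1$ are stored. In order of arrival they fill the places of the following classes:

- For each $c\le d$ there is one *Gaussian class* with $K_c=\lfloor(1-\varepsilon)p'g_cm/\ell\rfloor$ places.
- For each $j\le n$ there are $G_j=\lfloor(1-\varepsilon)p'\kappa_jmp/(\ell+\Lambda)\rfloor$ *Poisson classes* of type $j$, each with $\lfloor\lambda_j/p\rfloor$ places.

By (1.2), $pK_c\to\infty$ if $g_c>0$, and $G_j\to\infty$ if $\kappa_j>0$. The total number of places is

$$K^*\sim(1-\varepsilon)\,p'(\mathcal G+\theta\mathcal J)\,m/\ell.$$

Take $M=\lfloor(1-\varepsilon)K^*/q\rfloor$. Excess patterns are discarded. This happens with vanishing probability, also conditionally on $y^k=1$. Empty places receive independent Bernoulli($p$) digits from $\omega$.

Every synapse attends to all Gaussian classes and to one Poisson class of each type. The synapses are shared equally among the $G_j$ classes of type $j$, up to rounding. A synapse forms

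- $Z_c=K_c^{-1/2}\sum\chi_k$, summed over Gaussian class $c$;
- $N_j=\sum x^k$, summed over its class of type $j$.

It stores $F(Z,N)$. Arguments with $g_c=0$ or $\kappa_j=0$ are drawn from $\omega$ instead, independently for each synapse. Given $y$, different synapses are independent, and the arguments of $F$ converge in law to the variables of Sect. 1.4.1.

*Retrieval.* Each class has a branch. Its potential is a sum with one term for each attending synapse. Put $\hat p=pp'$.

a) For a Poisson class of type $j$, let $r=(1-\xi)\pi_j/\pi+\xi$, with $r=1$ where $\pi=0$. Choose $\xi>0$ so small that $\sum\pi_j\ln r\ge(1-\varepsilon/4)\kappa_j$. The term is

$$\ln r(w_i)\quad\text{if }\hat x_i=1,\qquad\ln\frac{1-\hat p\,r(w_i)}{1-\hat p}\quad\text{if }\hat x_i=0.$$

The threshold is $(1+\varepsilon/2)(\ell+\Lambda)$.

b) For Gaussian class $c$, let $\hat\chi_i$ be the standardized cue digit and $\rho$ its correlation with the address digit. Then $E[\hat\chi\mid x]=\rho\chi$ and $\rho^2\to p'$. The term is

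$$\ln(1+\zeta_i),\qquad\zeta_i=\rho\,\hat\chi_i\,v_c(w_i)/\sqrt{K_c}.$$

Here $\zeta_i\to0$ uniformly, because $pK_c\to\infty$. The threshold is $(1+\varepsilon/2)\ell$.

Each term depends on one cue digit, so each potential is an affine function of the cue.

*False ones.* If $y^k=0$, the cue is independent of the synapses, and the exponential of every potential has mean 1. Since $G_j=O(mp)$, Markov's inequality gives

$$e_0\le d\,q^{1+\varepsilon/2}+\sum_jG_j\,(q/mp)^{1+\varepsilon/2}=o(q).$$

*Missed ones.* Suppose pattern $k$ lies in a Poisson class of type $j$. The law of an attending synapse tends to $\pi_j$ given $\hat x_i^k=1$, and to $\pi$ given $\hat x_i^k=0$. Since $\sum\pi r=1$, each term has mean $\hat p\,(\sum\pi_j\ln r+o(1))$ and second moment $O(p)$. The potential of this class therefore has mean at least $(1+3\varepsilon/4-o(1))(\ell+\Lambda)$ and variance $O(\ell+\Lambda)$.

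Suppose instead that $k$ lies in Gaussian class $c$. Equip every place $l$ of the class with a cue. The places are exchangeable, so at each synapse

$$K_cE\zeta=\rho^2E[Z_cv_c(w)]\to2p'g_c,$$

$$K_cE\zeta^2=\rho^2E\Big[v_c(w)^2\,\frac1{K_c}\sum_l\hat\chi_l^2\Big]\to2p'g_c.$$

The first limit uses convergence in law and $EZ_c^2=1$. The second uses that the average of the $\hat\chi_l^2$ has mean 1 and variance $O(1/(pK_c))$. Expanding the logarithm, we find that the potential has mean $(1+o(1))\ell/(1-\varepsilon)$ and variance $O(\ell)$.

In both cases Chebyshev's inequality shows that the branch fires with probability tending to one. Thus $e_1\to0$, while

$$M\,i(q)/m\to(1-\varepsilon)^2p'(\mathcal G+\theta\mathcal J)/\ln2.$$

Let $\varepsilon\to0$ and take the supremum over $F$. ∎

### 1.5.3 One-Pass Storage

Define

$$\tau_s=\frac1s\sum_{j=1}^{s-1}(j+1)\ln\Big(1+\frac1j\Big)\ln(j+1).$$

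Then $\tau_2=(\ln2)^2$, and $\tau_s\ge(\ln s!)/s\ge\ln s-1$.

**Theorem 3** *In the sparse limit (1.1),*

$$A_s^{\rm one}\le p'\theta\log_2s,\qquad A_2^{\rm one}\le p'\theta\ln2.$$

*If (1.2) holds as well, then $A_s^{\rm one}\ge p'\theta\,\tau_s/\ln2$, and in particular*

$$A_2^{\rm one}=p'\,\theta\,\ln2\quad\text{bits/synapse}.$$

*Proof.* The upper bounds follow from Propositions 1 and 3, combined with $I^H\le\ln s$ and with Proposition 4, respectively.

For the lower bound, take $\lambda_j=\ln(1+1/j)$ for $j=1,\dots,s-1$. Let $F$ be the largest $j$ with $N_j\ge1$, or 0 if there is none. Then $\mathrm{Prob}[F\le j]=(j+1)/s$, so $F$ is uniform.

Increasing $N_j$ replaces $F$ by $\max(F,j)$. Hence $\kappa_j=\frac{j+1}s\ln(j+1)$ and $\mathcal J(F)=\tau_s$.

For this $F$ the construction of Theorem 2 is one-pass. A pre- and postsynaptic coincidence in an attended class of type $j$ triggers the update $w\mapsto\max(w,j)$. The empty places are absorbed into the last update. ∎

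If the types are filled in increasing order, this synapse simply records the epoch of the last coincidence it attended to. For $s=2$, every branch learns its own class with the binary Hebb rule.

### 1.5.4 Explicit Values

For $s=2$, put $a=\mathrm{Prob}[F=1]$. Among sets of measure $a$, a half-space maximizes $|E[Z;F=1]|$. If its boundary has distance $t$ from the origin, then

$$\mathcal G\le\frac{e^{-t^2}}{4\pi a(1-a)}.$$

Comparing the Gaussian measure of a square with that of its circumscribed disc gives $(2a-1)^2\le1-e^{-t^2}$. So $\mathcal G\le1/\pi$, with equality for $t=0$, and

$$\Gamma_2(0)=1/\pi.$$

For general $s$, let $F$ be the index of the largest of $s$ independent standard Gaussians, and let $\mu_s$ be their expected maximum. Then

$$\Gamma_s(\theta)\ge\Gamma_s(0)\ge\frac{s\,\mu_s^2}{2(s-1)}.$$

For $s=3$ this is $27/(16\pi)$. For large $s$ it is $\ln s-\frac12\ln\ln s+O(1)$. The same expansion bounds $\Gamma_s(0)$ from above, by a union bound, because each $U_w$ is at most half the square of a standard Gaussian.

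**TABLE 1.1.** Hi-fi capacities in bits/synapse under (1.1) and (1.2), for $p'=1$. For incomplete cues every entry is multiplied by $p'$.

| | $s=2$ | $s=3$ | large $s$ |
|---|---|---|---|
| local, $\theta=0$ | $1/(\pi\ln2)\approx0.46$ | $\ge0.77$ | $\log_2s-\frac12\log_2\ln s+O(1)$ |
| local, $\theta=1$ | $\ge0.69$ | $\ge1.10$ | $\log_2s-O(1)$ |
| one-pass | $\theta\ln2\approx0.69\,\theta$ | $\ge1.10\,\theta$ | $\theta\,(\log_2s-O(1))$ |

## 1.6 Discussion

### 1.6.1 Sparseness and Locality

The obstruction in Theorem 1 is due to locality. For $p=q=\frac12$ and complete cues, nonlocal learning stores a number of patterns proportional to $m$ without error, even in a threshold neuron with binary weights [18]. Under local learning with $s$ states and fixed $q$, errors of order $1/m$ force $M=O(m/\ln m)$. This is the order known for the Hopfield rule [19].

One-pass synapses need more than $q\to0$. By Theorem 3, their capacity in the sparse limit vanishes unless $q$ is as small as some negative power of $mp$.

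In the logarithmic range $mp\propto\ell$ we have $\theta=1$. The upper bound $p'\ln2$ then coincides with the value found for the binary Hebb rule in [1, 2, 3]. No other one-pass binary rule and no other neuron can improve on it.

### 1.6.2 Relations to Other Approaches

The closest earlier question is Palm's bound on the storage capacity of local rules [6], which concerns additive rules. Knoblauch [7] derived the Bayesian rule based on coincidence counts and again obtained the asymptotic value 0.72. Rigorous results [11] and recent numerical comparisons [12] treat specified rules. The larger values in Table 1.1 are compatible with these works and with [5], because they use the order of the patterns and a neuron with several branches.

Stochastic finite-state synapses were studied by Amit and Fusi [8], who recognized the need for very sparse coding, and by Dubreuil, Amit and Brunel [9]. Lahiri and Ganguli [10] bounded the signal-to-noise curves of stationary Markov synapses. Theorem 3 bounds the retrieved information and assumes neither stationarity nor a linear read-out.

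The values 0.69 and 0.46 were known to be attainable, the latter by clipped Hebbian learning (see [20]). What is new about them here is their optimality over all rules and all neurons, in the cases stated. Storing different patterns on different dendritic branches goes back to Mel and coworkers [21, 22], and cells holding time stamps occur in variants of the Bloom filter [23].

Several tools are borrowed. The combination of information and Hellinger distance in Theorem 1 follows [16]. Finner's inequality is used as in the tail bounds of [14], and the Gaussian replacement follows [17]. Proposition 3 rests on a theorem about branching programs [15].

### 1.6.3 Summary

For independent random patterns, a fixed number of synaptic states and one-step hi-fi retrieval, we have shown:

- Local learning has positive capacity only for sparse content patterns.
- Under (1.1) and (1.2), its capacity is $p'\Gamma_s(\theta)/\ln2$.
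- Under the same conditions, the one-pass capacity is $p'\theta\ln2$ for two states, and within $1.45\,p'\theta$ of $p'\theta\log_2s$ for $s$ states.

We have no closed form for $\Gamma_s(\theta)$ in general. In particular, we leave open whether $\Gamma_2(\theta)=\max\{1/\pi,\ \theta(\ln2)^2\}$. Nonsparse addresses with sparse contents are not treated. Our bounds also do not cover retrieval that combines the synapses of different neurons, as iterative retrieval does.

## Appendix 1

We prove Proposition 3, using the following case of the main Fourier bound of [15].

*Let $g:\{\pm1\}^n\to\{0,1\}$ be computed by reading the inputs once, in order, with $s$ states and arbitrary time-dependent transitions. Then, for uniform $b$,*

$$\sum_j|E[g(b)\,b_j]|\le C_s\ln^s(n+2).$$

By convexity the bound also holds for averages of such functions.

*Proof of Proposition 3.* Fix a state $w$. Let $g$ be the indicator of $\{f=w\}$, and write $u_k=u_k(w)$. For $0<u\le\frac12$, let $T=\{k:u<u_k\le2u\}$.

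Divide $T$ into consecutive blocks of $\lceil u/(4p)\rceil$ elements, the last possibly shorter. By (1.4), $p|T|\le2/u^2$. So there are at most $1+8/u^3$ blocks.

Consider a block with $t$ elements, so that $(t-1)p<u/4$. Let $\nu$ be the law of its digits. Let $\sigma$ be the signed measure that gives mass $p(1-p)^{t-1}$ to each configuration with a single one, and mass $-tp(1-p)^{t-1}$ to the zero configuration. Since $tp\le1-p$, both $\nu+\sigma$ and $\nu-\sigma$ are probability measures.

Generate block $j$ by choosing a uniform sign $b_j$ and sampling from $\nu+b_j\sigma$. This preserves the joint law of all digits. Fix in advance the samples for both signs and the digits outside $T$. Then $g$ is computed from the signs, in order, with $s$ states. So the cited bound applies to $E[g\mid b]$.

Conditioning the other digits of a block to be zero changes $E[g\mid x^k]$ by less than $u/4$. Hence

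$$E[g\,b_j]\ge p(1-p)^{t-1}\sum_{k\in\text{block }j}(u_k-u/2)\ge tpu/4.$$

Summing over the blocks gives $p|T|u=O(\ln^s(1/u))$, and therefore

$$p\sum_{k\in T}u_k^2=O(u\ln^s(1/u)).$$

Negative $u_k$ are treated by passing to $1-g$. Summing over $u=\delta/2,\delta/4,\dots$ yields

$$p\sum_{k\ \rm light}u_k(w)^2=O(\delta\ln^s(1/\delta)).$$

The main term of (1.10) is thus $O(\eta^{-1}\delta\ln^s(1/\delta))=o_\delta$. ∎

## Appendix 2

*Proof of Proposition 4.* Let $a=\mathrm{Prob}[f=1]$ and $b=1-a$. If $ab<1/16$, the entropy of $f$ is below $0.26<(\ln2)^2$ and we are done. So assume $ab\ge1/16$.

Let $D_\pm(z)$ be the relative entropy of Bernoulli($a\pm z$) with respect to Bernoulli($a$). By (1.11), it suffices to bound $\sum_kpD(\pi_k^1\|\pi)$.

a) *Reduction to a line integral.* Start the synapse at time $k$ in either of its two states. Write the two probabilities of ending in state 1 as $a-X_k\le a+Y_k$, and call the corresponding states low and high.

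The values at time $k-1$ are averages of those at time $k$, and $a$ is one of the values at time 0. So $X_k$ and $Y_k$ are nonnegative and nondecreasing, and $(X_M,Y_M)=(a,b)$. Write $\Delta X,\Delta Y$ for the increments at step $k$.

Suppose $z=\mathrm{Prob}[f=1\mid x^k=1]-a$ is positive. Then $z\le Y_k$.

- If the synapse is low at time $k-1$, the condition $x^k=1$ raises the probability of ending in 1 by at most $\Delta X/p$. This is because $x^k=0$ can lower it by at most $\Delta X$.
- If the synapse is high, the rise is at most $\Delta Y$.

The low state has probability $Y_{k-1}/(X_{k-1}+Y_{k-1})$. If the denominator vanishes, we regard both states as high and read the quotient as zero. Thus

$$pz\le\frac{Y_{k-1}}{X_{k-1}+Y_{k-1}}\,\Delta X+p\,\Delta Y.$$

By convexity, $D_+(z)\le zD_+(Y_k)/Y_k$. The function $D_+(Y)/Y$ is bounded and uniformly continuous on our range of $(a,Y)$. So if $\Delta X+\Delta Y\le\sqrt p$, then

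$$pD_+(z)\le\frac{D_+(Y_{k-1})}{X_{k-1}+Y_{k-1}}\,\Delta X+o(1)(\Delta X+\Delta Y).$$

Negative $z$ is treated symmetrically. There are at most $p^{-1/2}$ steps with $\Delta X+\Delta Y>\sqrt p$, and each contributes $O(p)$. Consequently

$$\sum_kpD(\pi_k^1\|\pi)\le\int\frac{D_+(Y)\,dX+D_-(X)\,dY}{X+Y}+o(1),\tag{1.12}$$

where the integral runs along the polygon through the points $(X_k,Y_k)$. Here we used that the coefficients of the integrand are uniformly continuous, with value zero at the origin.

b) *An inequality for $D_\pm$.* We claim that $YD_+'(Y)\ge\frac32D_+(Y)$, and likewise for $D_-$. We have

$$2YD_+'(Y)-3D_+(Y)=\int_0^Y(3z-Y)D_+''(z)\,dz.$$

The function $D_+''(z)=1/((a+z)(b-z))$ is convex, is at least 4, and is at most 16 at $z=0$. Hence $D_+''(z)\le4D_+''(z')$ whenever $z\le z'$. The weight $3z-Y$ has negative mass $Y^2/6$ to the left of $Y/3$, and four times as much positive mass to the right. This proves the claim.

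c) *A potential.* Define

$$V_+=D_+(Y)\ln(1+X/Y),\qquad V_-=D_-(X)\ln(1+Y/X),\qquad V=\max(V_+,V_-).$$

These functions extend continuously to $[0,a]\times[0,b]$. In the interior, $(X+Y)\,\partial_XV_+=D_+(Y)$.

Put $t=X/Y$. By b) and the inequality $\ln(1+t)\ge t/(1+t/2)$,

$$(X+Y)\,\partial_YV_+\ge V_+\Big[\tfrac32(1+t)-\frac t{\ln(1+t)}\Big]\ge(t+\tfrac12)V_+.$$

The same inequality, applied to $1/t$, gives $(t+\frac12)V_-\ge D_-(X)$. So wherever $V_+\ge V_-$, both partial derivatives of $V_+$ are at least the corresponding coefficients in (1.12). By symmetry the same holds for $V_-$ wherever $V_-\ge V_+$.

Along an interior polygon, $V$ is Lipschitz, and almost everywhere its derivative is that of a function attaining the maximum. The integral along a nondecreasing interior polygon is therefore at most the increase of $V$. Polygons that touch the boundary are handled by contracting them slightly towards the centre and passing to the limit.

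Since $V\ge0$, the integral in (1.12) is at most

$$V(a,b)=\ln a\,\ln(1-a)\le(\ln2)^2.\qquad∎$$

## 1.7 References

[1] Palm, G., Sommer, F.T.: Associative data storage and retrieval in neural networks. In: Models of Neural Networks III, Springer, New York (1996)

[2] Willshaw, D.J., Buneman, O.P., Longuet-Higgins, H.C.: Non-holographic associative memory. Nature **222** (1969) 960–962

[3] Palm, G.: On associative memory. Biol. Cybern. **36** (1980) 19–31

[4] Hopfield, J.J.: Neural networks and physical systems with emergent collective computational abilities. Proc. Natl. Acad. Sci. **79** (1982) 2554–2558

[5] Gardner, E.: The space of interactions in neural network models. J. Phys. A **21** (1988) 257–270

[6] Palm, G.: On the information storage capacity of local learning rules. Neural Comp. **4** (1992) 703–711

[7] Knoblauch, A.: Neural associative memory with optimal Bayesian learning. Neural Comp. **23** (2011) 1393–1451

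[8] Amit, D.J., Fusi, S.: Learning in neural networks with material synapses. Neural Comp. **6** (1994) 957–982

[9] Dubreuil, A.M., Amit, Y., Brunel, N.: Memory capacity of networks with stochastic binary synapses. PLoS Comput. Biol. **10** (2014) e1003727

[10] Lahiri, S., Ganguli, S.: A memory frontier for complex synapses. Adv. Neural Inf. Process. Syst. **26** (2013)

[11] Gripon, V., Heusel, J., Löwe, M., Vermet, F.: A comparative study of sparse associative memories. arXiv:1512.08892

[12] Lansner, A., Knoblauch, A., Ravichandran, N.B., Herman, P.: Benchmarking local Hebbian learning rules for memory storage and prototype extraction. arXiv:2605.01074

[13] Finner, H.: A generalization of Hölder's inequality and some probability inequalities. Ann. Probab. **20** (1992) 1893–1901

[14] Gavinsky, D., Lovett, S., Saks, M., Srinivasan, S.: A tail bound for read-$k$ families of functions. Random Struct. Alg. **47** (2015) 99–108

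[15] Chattopadhyay, E., Hatami, P., Reingold, O., Tal, A.: Improved pseudorandomness for unordered branching programs through local monotonicity. Proc. 50th ACM STOC (2018) 363–375

[16] Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. **68** (2004) 702–732

[17] Chatterjee, S.: A simple invariance theorem. arXiv:math/0508213

[18] Kim, J.H., Roche, J.R.: Covering cubes by random half cubes, with applications to binary neural networks. J. Comput. Syst. Sci. **56** (1998) 223–252

[19] McEliece, R.J., Posner, E.C., Rodemich, E.R., Venkatesh, S.S.: The capacity of the Hopfield associative memory. IEEE Trans. Inf. Theory **33** (1987) 461–482

[20] Feng, Y., Brunel, N.: Storage capacity of networks with discrete synapses and sparsely encoded memories. arXiv:2112.06711

[21] Poirazi, P., Mel, B.W.: Impact of active dendrites and structural plasticity on the memory capacity of neural tissue. Neuron **29** (2001) 779–796

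[22] Wu, X.E., Mel, B.W.: Capacity-enhancing synaptic learning rules in a medial temporal lobe online learning model. Neuron **62** (2009) 31–41

[23] Zhang, L., Guan, Y.: Detecting click fraud in pay-per-click streams of online advertising networks. Proc. 28th IEEE ICDCS (2008)
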